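# Cautious Policy Programming Revisited: A Short Proof of the Entropy-regularization-aware Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the policy improvement bound behind cautious policy programming (CPP). The proof uses one Bellman identity and one scalar recursion. It needs no comparison of state distributions, no Kullback-Leibler (KL) estimate, and neither the Pinsker nor the Bretagnolle-Huber inequality. Two examples show that the bound, as printed, is false for small discount factors $\gamma$. We prove it with its original coefficient and constants for all $\gamma\ge 3/4$. For every $\gamma\in(0,1)$ we prove a corrected form, which contains all that the original argument establishes and gains a factor of $1/(1-\gamma)$ on it.

## 1. Introduction

An update in reinforcement learning (RL) can make the policy worse. A classical safeguard is to move only part of the way toward the new policy, with the step chosen from a lower bound on the improvement [2, 3]. Such bounds involve maxima over the state space, which are hard to estimate. Zhu, Kitamura and Matsubara [1] observed that, for entropy-regularized updates, these maxima can be replaced by an explicit constant $C_K$. We call their main result [1, Theorem 4] the *CPP theorem*.

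Its proof imports two results: the improvement bound of [3] and a KL bound for consecutive policies from [4]. It joins them through an estimate on the range of the advantage and two inequalities between KL divergence and total variation. We show that a direct argument suffices. Regularization bounds the *ratio* of consecutive policies, and this bound can be inserted straight into the Bellman equation.

Our contributions are the following:

- We prove the CPP theorem from the definitions, with no imported lemma, exactly as printed for $\gamma\ge3/4$. The Atari experiments of [1] use $\gamma=0.99$.
- The same argument gives a corrected theorem for every $\gamma$. It covers the coefficient that the CPP iteration actually uses.
- We show that a correction is unavoidable, since the printed statement fails for every $\gamma\le1/5$.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. The theorem is in Sec. 4 and the counterexamples are in Sec. 5. Secs. 6 and 7 discuss the scope and conclude. The proofs of the lemmas and the theorem are in the Appendix.

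## 2. Related Work

Improvement bounds for interpolated policies go back to Kakade and Langford [2]. Pirotta et al. [3] and Achiam et al. [6] obtain bounds for general pairs of policies by comparing their state distributions. Schulman et al. [5] give a coupling proof and a perturbation proof. Up to normalization, the lower bound in our Lemma 1 is known from [3, 5]. Its proof here is closest to the perturbation argument of [5], and uses the performance difference identity of [2] with the two policies exchanged.

The constant $C_K$ is due to Kozuno, Uchibe and Doya, who bound the KL divergence between consecutive policies of conservative value iteration (CVI) [4, Proposition 3]. Our Lemma 2 is a reworking of their result. Writing the policy through a geometric sum of past value functions, and propagating the differences of these sums, are ideas from [4, 7, 8]. The passage from a ratio bound to a hyperbolic tangent is also known; see Cohen and Fausti [9] for its sharp form.

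An earlier version of the CPP theorem [10] and an actor-critic variant [11] rest on the same two imported results as [1]. We know of no proof that avoids them. All numbering and constants quoted from [1] refer to its arXiv version.

## 3. Preliminary

### 3.1. Reinforcement Learning

Consider a Markov decision process with finitely many actions, expected rewards $r(s,a)\in[-1,1]$, discount factor $\gamma\in(0,1)$ and initial state $s_0$. For bounded functions $v(s)$ and $q(s,a)$, write

$$(Pv)(s,a)=\mathbb E[v(s')\mid s,a],\qquad (\pi q)(s)=\sum_a\pi(a|s)\,q(s,a).$$

Let $\|\cdot\|$ be the supremum norm. The value functions of a policy $\pi$ satisfy

$$Q^\pi=r+\gamma PV^\pi,\qquad V^\pi=\pi Q^\pi,\qquad \|Q^\pi\|\le \frac1{1-\gamma}.$$

As in [1], the return and the state distribution are normalized:

$$J^\pi=(1-\gamma)V^\pi(s_0),\qquad \langle d^\pi,v\rangle=(1-\gamma)\sum_{i\ge0}\big((\gamma\pi P)^i v\big)(s_0).$$

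### 3.2. Lower Bounds on Policy Improvement

For nearby policies, the change in return equals the expected advantage up to a quadratic error.

**Lemma 1.** *If two policies satisfy $\sum_a|\mu(a|s)-\pi(a|s)|\le\delta$ at every state, then*

$$\Big|J^\mu-J^\pi-\langle d^\pi,(\mu-\pi)Q^\pi\rangle\Big|\le\frac{\gamma\delta^2}{(1-\gamma)^2}.$$

The proof is in Section A.1.

## 4. Proposed Method

### 4.1. Entropy-regularized RL

Fix $\alpha\in[0,1]$ and $\beta>0$. The CPP theorem concerns the error-free CVI sequence, for which [1] invokes the bound of [4]. It starts from $q_0=0$ and the uniform policy $\pi_0$. At each state, $\pi_{k+1}$ maximizes

$$\pi q_k-\frac\alpha\beta\,\mathrm{KL}(\pi\,\|\,\pi_k)+\frac{1-\alpha}\beta\,\mathrm{Entropy}(\pi),$$

and $v_k$ denotes the maximum. In closed form, the iteration is

$$\pi_{k+1}(a|s)=\pi_k(a|s)^\alpha\, e^{\beta(q_k(s,a)-v_k(s))},\qquad q_{k+1}=r+\gamma Pv_k, \tag{1}$$

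where $v_k(s)$ is the number that normalizes $\pi_{k+1}(\cdot|s)$. Thus $\alpha$ is the exponent of the baseline policy, as in the greedy step of [1]. Only Eq. (1) is used below. For $K\ge1$, put

$$C_K=\beta\sum_{k=0}^{K-1}\alpha^k\gamma^{K-k-1},\qquad\text{so that}\qquad C_1=\beta,\quad C_{K+1}=\beta\alpha^K+\gamma C_K. \tag{2}$$

**Lemma 2.** *For every $K\ge1$ and every state $s$,*

$$\max_a\left|\log\frac{\pi_{K+1}(a|s)}{\pi_K(a|s)}\right|\le2C_K,\qquad \sum_a|\pi_{K+1}(a|s)-\pi_K(a|s)|\le2\tanh C_K.$$

The proof is in Section A.2.

### 4.2. Entropy-regularization-aware Lower Bound

For $\zeta\in[0,1]$, define the interpolated policy, its improvement, and the expected policy advantage by

$$\tilde\pi_{K+1}=\zeta\pi_{K+1}+(1-\zeta)\pi_K,\qquad \Delta J=J^{\tilde\pi_{K+1}}-J^{\pi_K},\qquad A=\langle d^{\pi_K},(\pi_{K+1}-\pi_K)Q^{\pi_K}\rangle.$$

Suppose $A\ge0$. Given a constant $M>0$, choose

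$$\zeta=\min(1,\zeta^*),\qquad \zeta^*=\frac{(1-\gamma)^3A}{2\gamma}\,M. \tag{3}$$

The CPP theorem takes $M$ to be

$$M_K=\max\left\{\frac1{1-e^{-2C_K}},\ \frac1{4C_K}\right\}$$

and asserts that

$$\Delta J\ \ge\ \frac{(1-\gamma)^3A^2}{4\gamma}\,M_K. \tag{4}$$

The right-hand side is simply $\zeta^*A/2$.

**Theorem 3.** *Let $\gamma\in(0,1)$, $K\ge1$ and $A\ge0$. Choose $\zeta$ by Eq. (3), with any $M>0$ such that*

$$4(1-\gamma)\,M\tanh^2C_K\le1. \tag{5}$$

*Then*

$$\Delta J\ \ge\ \frac{\zeta A}2=\min\left\{\frac A2,\ \frac{(1-\gamma)^3A^2}{4\gamma}\,M\right\}. \tag{6}$$

*In particular:*

**(a)** *If $\gamma\ge3/4$, then $M=M_K$ satisfies Eq. (5) and gives $\zeta^*<1$. Hence the CPP theorem, Eq. (4), holds as printed.*

**(b)** *For every $\gamma$, Eq. (5) holds for $M=1/(4C_K)$ and for $M=M_K/4$. If $C_K\le1/3$, it also holds for $M=M_K$.*

The proof is in Section A.3.

The value $M=1/(4C_K)$ is the one adopted in the CPP iteration of [1]. The largest $M$ allowed by Eq. (5) gives, for every $\gamma$,

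$$\Delta J\ge\min\left\{\frac A2,\ \frac{(1-\gamma)^2A^2}{16\gamma\tanh^2C_K}\right\}. \tag{7}$$

The second entry is at least $1/(4(1-\gamma))$ times the right-hand side of Eq. (4). At $\gamma=0.99$ this factor is 25.

## 5. Counterexamples

For small $\gamma$, Theorem 3 differs from the printed statement in two ways: it has a minimum with $A/2$, and it restricts $M$. We show that neither can be dropped. Both examples take $K=1$. By Eq. (1), $\pi_1$ is uniform and $\pi_2(a|s)\propto e^{\beta r(s,a)}$.

### 5.1. Clipped Coefficient

**Setup.** Take one state, two actions with rewards $\pm1$, and $\beta=1$.

**Results.** Here $Q^{\pi_1}=r$, so $A=\tanh1$ and $\Delta J=\zeta A<0.77$ for every $\gamma$. At $\gamma=0.1$, the right-hand side of Eq. (4) exceeds $1.2$. It tends to infinity as $\gamma\to0$, and it would still do so with $1/(4C_K)$ in place of $M_K$.

### 5.2. Unclipped Coefficient

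**Setup.** Fix $\gamma\le1/5$. Take $n$ actions, $\beta=n$, and three states $s_0,x,y$, of which $x$ and $y$ are absorbing.

| State | Action 1 | Other actions |
|---|---|---|
| $s_0$ | reward $\gamma^2$, move to $y$ | reward $0$, move to $x$ |
| $x$ | reward $1$ | reward $-1$ |
| $y$ | reward $-1$ | reward $-1$ |

**Results.** A policy that plays action 1 with probability $p$ at $s_0$ and $p'$ at $x$ has return

$$J=(1-\gamma)\gamma^2p+\gamma\big(2p'(1-p)-1\big).$$

Under $\pi_1$ we have $p=p'=1/n$. Under $\pi_2$ these probabilities are larger by amounts $h$ and $h'$, both of which tend to 1 as $n\to\infty$. So $\Delta J$ is quadratic in $\zeta$, and by Lemma 1 its linear coefficient is $A$. Expanding gives

$$\Delta J=\zeta A-2\gamma hh'\zeta^2,\qquad A\to2\gamma+(1-\gamma)\gamma^2 .$$

Take $M=M_1$ in Eq. (3). Since $M_1\to1$,

$$\zeta^*\to(1-\gamma)^3\Big(1+\frac{\gamma(1-\gamma)}2\Big)<1.$$

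Hence $\zeta=\zeta^*$ for large $n$, and

$$\frac{\Delta J}{\zeta^*A}=1-(1-\gamma)^3M_1hh'\ \longrightarrow\ 1-(1-\gamma)^3\le0.488 .$$

Eq. (4) requires this ratio to be at least $1/2$, so it fails for all large $n$.

## 6. Discussion

The two examples correspond to two steps in the proof in [1]. First, that proof evaluates the quadratic lower bound at $\zeta^*$ even when the coefficient is clipped to 1. Second, the bound of [3] involves the $\ell_1$ distance between the policies, while the Bretagnolle-Huber inequality bounds half of that distance. This costs a factor of 4 in the exponential term.

With both steps repaired, the argument of [1] yields Eq. (6) with $M=\max\{M_K/4,\ 1/(4C_K)\}$. Theorem 3(b) recovers this for every $\gamma$, and its proof shows that Eq. (5) admits an $M$ larger by a factor of $1/(1-\gamma)$. That gain pays for the missing factor of 4 once $\gamma\ge3/4$.

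We do not claim that $3/4$ is the exact threshold for the printed statement. The infimum of the values $\gamma_0$ such that it holds for all $\gamma\ge\gamma_0$ lies in $[1/5,3/4]$, and we have not determined it.

As in [1], the theorem compares $\tilde\pi_{K+1}$ with the CVI policy $\pi_K$. It does not cover variants that change Eq. (1), such as multi-step evaluation or feeding the interpolated policy back into the iteration. The latter is described as heuristic in [1].

## 7. Conclusion

The CPP lower bound follows from a Bellman identity and the recursion $C_{K+1}=\beta\alpha^K+\gamma C_K$. This route proves the printed theorem for $\gamma\ge3/4$ and a corrected theorem for all discount factors, with a better dependence on the horizon.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $D=V^\mu-V^\pi$, so that $Q^\mu-Q^\pi=\gamma PD$. Then

$$D=(\mu-\pi)Q^\mu+\gamma\pi PD,\qquad\text{and hence}\qquad D=\sum_{i\ge0}(\gamma\pi P)^i(\mu-\pi)Q^\mu .$$

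Taking norms gives $\|D\|\le\delta/(1-\gamma)^2$. Evaluating at $s_0$ and multiplying by $1-\gamma$ gives

$$J^\mu-J^\pi=\langle d^\pi,(\mu-\pi)Q^\mu\rangle=\langle d^\pi,(\mu-\pi)Q^\pi\rangle+\gamma\langle d^\pi,(\mu-\pi)PD\rangle .$$

The last term is at most $\gamma\delta\|D\|$ in absolute value. ∎

### A.2. Proof of Lemma 2

Write $\operatorname{sp}f=\sup f-\inf f$, and let "const" denote a term independent of $(s,a)$. Put

$$u_k=\beta\sum_{j=0}^k\alpha^{k-j}q_j,\qquad w_k=\beta\sum_{j=0}^k\alpha^{k-j}v_j .$$

Since $\pi_0$ is uniform and $q_0=0$, Eq. (1) gives, for $k\ge0$,

$$\log\pi_{k+1}=u_k-w_k+\text{const},\qquad u_{k+1}=\beta(1+\alpha+\dots+\alpha^k)\,r+\gamma Pw_k .$$

Subtract consecutive equations. With $f_k=u_k-u_{k-1}$ and $g_k=w_k-w_{k-1}+\text{const}$, we get, for $k\ge1$,

$$\log\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)}=f_k(s,a)-g_k(s),\qquad f_{k+1}=\beta\alpha^kr+\gamma Pg_k+\text{const}.$$

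Both policies sum to one, so at each state the log-ratio is $\ge0$ for some action and $\le0$ for some action. Thus $\inf f_k\le g_k\le\sup f_k$, and the two equations give

$$\Big|\log\frac{\pi_{k+1}}{\pi_k}\Big|\le\operatorname{sp}f_k,\qquad \operatorname{sp}f_{k+1}\le2\beta\alpha^k+\gamma\operatorname{sp}f_k .$$

As $v_0$ is constant, $f_1=\beta r+\text{const}$ and $\operatorname{sp}f_1\le2\beta$. By Eq. (2) and induction, $\operatorname{sp}f_K\le2C_K$, which proves the first claim.

For the second claim, apply the identity $|x-y|=(x+y)\tanh\big(\tfrac12|\log(x/y)|\big)$ to $x=\pi_{K+1}(a|s)$ and $y=\pi_K(a|s)$, and sum over $a$. ∎

### A.3. Proof of Theorem 3

Let $t=\tanh C_K$. Since $\tilde\pi_{K+1}-\pi_K=\zeta(\pi_{K+1}-\pi_K)$, Lemma 2 allows $\delta=2\zeta t$ in Lemma 1. Using $\zeta\le\zeta^*$ and then Eq. (5),

$$\Delta J\ \ge\ \zeta A-\frac{4\gamma t^2\zeta^2}{(1-\gamma)^2}\ \ge\ \zeta A\big(1-2(1-\gamma)Mt^2\big)\ \ge\ \frac{\zeta A}2 .$$

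This is Eq. (6). For the special cases, $1-e^{-2C_K}\le2C_K$ shows that $M_K=1/(1-e^{-2C_K})$. Therefore

$$tM_K=\frac{1+t}2\le1,\qquad t\le\min(1,C_K).$$

**(a)** If $\gamma\ge3/4$, then $4(1-\gamma)M_Kt^2\le1$. Moreover $A\le2t/(1-\gamma)$ by Lemma 2, so $\zeta^*\le(1-\gamma)^2/\gamma\le1/12$. Thus $\zeta=\zeta^*$, and Eq. (6) is Eq. (4).

**(b)** Both $M=1/(4C_K)$ and $M=M_K/4$ give $4Mt^2\le t\le1$. If $C_K\le1/3$, then $4M_Kt^2=2t(1+t)\le8/9$. ∎

**Remark.** Update errors fit into the same proof. Suppose each $q_k$ with $k\ge1$ carries an additive error $e_k$ with $\|e_k\|\le\epsilon$. Then $f_{k+1}$ gains the term $\beta e_{k+1}-\beta(1-\alpha)\sum_{j=1}^k\alpha^{k-j}e_j$, whose span is at most $4\beta\epsilon$. So Lemma 2 and Theorem 3 hold with $C_K+2B_K$ in place of $C_K$, where $B_K=\beta\epsilon(1-\gamma^K)/(1-\gamma)$. This is the combination that appears in [1, Lemma 3].
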